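\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\eps}{\varepsilon}

\title{The Horizon of a Quantum Probe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum probe tomography reconstructs a many-body Hamiltonian from experiments on one site of its thermal state. In a translation-invariant system every interaction has a copy that touches this site, so one might expect the distant parts of the lattice to be irrelevant. We ask how much of the lattice has to be present before the probe can separate every pair of Hamiltonians that it can separate in the bulk, and we call this radius the \emph{horizon}. Every linear family of finite-range Hamiltonians has a finite horizon and admits a worst-case learning guarantee at cost $\mathrm{poly}(1/\eps)$. For the twelve-parameter nearest-neighbor qubit family of Chen, Cotler, and Huang, we prove that the horizon is exactly three in every dimension, and we determine all indistinguishable pairs, with no genericity assumption. For nearest-neighbor chains of $d$-level spins, in contrast, the horizon grows faster than any computable function of $d$. It is undecidable whether a probe can tell $H$ from $-H$, even for finite-range qubit chains. Finally, there are two-parameter families in which every member is identifiable and learnable at cost $\eps^{-O(1)}$, but the best possible exponent outgrows every computable function of $d$.
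\end{abstract}

\section{Introduction}

Many experiments reach a quantum many-body system only through a small sensor. Chen, Cotler, and Huang~\cite{CCH25} formalized this situation as \emph{quantum probe tomography}. The system thermalizes at a chosen temperature and evolves under its own Hamiltonian, while the observer manipulates and measures a single site. They showed that a generic member of a twelve-parameter family of translation-invariant qubit Hamiltonians can be learned in this way, up to inversion of the lattice. Special members have further ambiguities. For example, the probe cannot tell a transverse-field Ising ferromagnet from the antiferromagnet. They judged a full classification of such ambiguities to be very difficult, and used smoothed analysis to avoid it.

There is a tempting reason to think that the classification should be a local matter. By translation invariance, a distant bond carries the same coupling as a bond at the probe, so it contributes no new parameter. However, the probe controls only one end of its own bonds. The basis at the other end is constrained by the next bond, and this chain of constraints can continue. This leads to the following question:
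\begin{center}
\emph{How far into a translation-invariant system must a probe see\\ in order to learn everything that it can learn?}
\end{center}

We show that the distance is always finite. For the family of~\cite{CCH25} it is three lattice spacings, and the proof gives the complete classification. For general nearest-neighbor chains it has no computable bound, and no algorithm can carry out the classification. The same growth appears in the exponent of the cost of learning.

These negative results concern one-dimensional systems and are already present in the high-temperature expansion, where local expectation values are easy to compute. They are caused by the restriction to one site. An observer with two adjacent sites can read off a nearest-neighbor interaction at first order in the inverse temperature.

\section{Results}

\subsection{Defining the Horizon}

\subsubsection{Computational Model}

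Place a $d$-level spin on each site of $\Z^D$. A Hamiltonian $H$ is the sum of all translates of finitely many local Hermitian terms. In a \emph{family} $(H_\lambda)$, these terms have fixed supports and depend linearly on $\lambda\in\R^N$. On the ball $\Lambda_L=\{v:\|v\|_1\le L\}$, $L\ge1$, we keep the terms supported in the ball.

We use the general single-site model of~\cite[Section 2.1.1]{CCH25}. A \emph{query} prepares $\rho_\beta=e^{-\beta H}/\tr e^{-\beta H}$ and then alternates quantum instruments on site $0$ with forward evolution under $H$. A query with total evolution time $t$ has \emph{cost} $1+\beta+t$. Queries may be chosen adaptively. We write $H\sim_L H'$ if every query on $\Lambda_L$ has the same outcome distribution for $H$ and $H'$.

\subsubsection{Equivalence in the Bulk}

Let $\partial=\ii[H,\cdot\,]$. A \emph{probe expression} $w$ is a noncommutative polynomial in the symbols $\partial^jA$, where $j\ge0$ and $A$ acts on site $0$. Substituting a Hamiltonian gives a local operator $w(H)$. The \emph{probe moments} of $H$ are the Taylor coefficients of $\tr(w(H)\rho_\beta)$ at $\beta=0$. Each is independent of $L$ for large $L$.

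Probe moments can be measured (Lemma~\ref{lem:moments}). Conversely, they determine every Taylor coefficient, in $\beta$ and the waiting times, of every outcome probability. Indeed, in the Heisenberg picture both $\partial$ and the instruments map probe expressions to probe expressions.

\begin{definition}
Two Hamiltonians are \emph{equivalent}, written $H\sim H'$, if all their probe moments agree. A member of a family is \emph{identifiable} if no other parameter value gives an equivalent Hamiltonian. The \emph{horizon} of a family is the least $r$ such that any two members with $H\sim_L H'$ for all $L\le r$ are equivalent.
\end{definition}

Whenever we prove two specific Hamiltonians equivalent, we do so by conjugating one to the other, on every $\Lambda_L$, with a unitary that does not act on site $0$. Such pairs are indistinguishable at all temperatures and times.

\subsection{Learning Without Smoothing}

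Our starting point is a general guarantee, obtained from two classical finiteness theorems.

\begin{theorem}\label{thm:general}
Every family has a finite horizon. Moreover, for each family there are constants $\kappa,L_0$ and an algorithm with the following guarantee. For every $\lambda\in[-1,1]^N$ and $L\ge L_0$, it makes $O(\eps^{-\kappa}\log(2/\delta))$ queries with $\beta,t\le1$. With probability at least $1-\delta$, it returns $\hat\lambda$ such that $(\lambda,\hat\lambda)$ is within $\eps$ of a pair $(\mu,\mu')$ with $H_\mu\sim H_{\mu'}$.
\end{theorem}

If every member is identifiable, this gives $\|\hat\lambda-\lambda\|\le2\eps$. The proof says nothing about the equivalence classes, the size of the horizon, or $\kappa$. These are the subject of our main results.

\subsection{Complete Classification for Nearest-Neighbor Qubits}

Let $\sigma_v$ be the column vector of Pauli operators at $v$. The family of~\cite{CCH25}, with bonds oriented along the coordinate axes, is
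\begin{equation}\label{eq:family}
H(h,J)=\sum_v h\cdot\sigma_v+\sum_v\sum_{i=1}^D\sigma_v^\top J\,\sigma_{v+e_i},
\qquad h\in\R^3,\quad J\in\R^{3\times3}.
\end{equation}
If $\operatorname{rank}J\ge2$, there is a unique factorization $J=PU$ with $U\in\SO(3)$ and $P=\pm\sqrt{JJ^\top}$, where the minus sign is taken exactly when $\det J<0$. Put $h_n=U^nh$ and $P_n=U^nPU^{-n}$, and define the group
\[
\mathcal K(h,J)=\{R\in\SO(3):\ Rh_n=h_n\text{ and }RP_n=P_nR\text{ for all }n\in\Z\}.
\]
Finally, let
\[
\mathcal C(h,J)=
\begin{cases}
\{JR:R\in\mathcal K(h,J)\}&\text{if }\operatorname{rank}J\ge2,\\
\{J,-J\}&\text{if }\operatorname{rank}J\le1\text{ and }Jh=J^\top h=0,\\
\{J\}&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:qubits}
For every $D\ge1$ and all $H=H(h,J)$ and $H'=H(h',J')$, the following are equivalent.
\begin{enumerate}
\item[(i)] $H\sim H'$.
\item[(ii)] $H\sim_3H'$.
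\item[(iii)] $h'=h$, and $J'$ or $J'^\top$ belongs to $\mathcal C(h,J)$.
\item[(iv)] On every $\Lambda_L$, the Hamiltonians are conjugate by single-site rotations away from the probe, possibly followed by inversion of the lattice.
\end{enumerate}
The horizon of the family~\eqref{eq:family} is exactly $3$.
\end{theorem}

The group $\mathcal K$ is trivial whenever $h$ and $Uh$ are linearly independent. This is an explicit genericity condition under which inversion is the only ambiguity. Familiar magnets fail it. For positive diagonal $J$ and $h=0$, the group is $\Z_2\times\Z_2$ for the XYZ model, $\mathrm O(2)$ for the XXZ model, and $\SO(3)$ for the Heisenberg model.

The third shell of neighbors is needed. With $h=0$, the couplings
\begin{equation}\label{eq:pair}
J=\begin{pmatrix}0&3&4\\1&0&0\\0&4&-3\end{pmatrix},
\qquad
J'=\begin{pmatrix}0&-3&-4\\1&0&0\\0&-4&3\end{pmatrix}
\end{equation}
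give identical statistics for every query on $\Lambda_1$ and $\Lambda_2$, but are distinguishable on $\Lambda_3$.

The classification also explains the form of the guarantee in Theorem~\ref{thm:general}. Take $h=(1,0,\eta)$ and $J=\pm e_3e_3^\top$. Both Hamiltonians are identifiable for $\eta\ne0$, but they become indistinguishable as $\eta\to0$. Hence no bounded cost can ensure that $\hat\lambda$ is close to the class of $\lambda$ itself.

\subsection{Uncomputable Horizons and Exponents}

No effective version of Theorem~\ref{thm:qubits} covers all spin chains.

\begin{theorem}\label{thm:undecidable}
The following problems are undecidable. In each, the input consists of local terms with Gaussian integer entries.
\begin{enumerate}
\item[(a)] Given a nearest-neighbor chain $H$ of any local dimension, decide whether $H\sim-H$.
\item[(b)] Given a qubit chain $H$ of any finite range, decide whether $H\sim-H$.
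\item[(c)] Given a three-parameter family of nearest-neighbor chains, decide whether almost every member is equivalent to only finitely many others.
\end{enumerate}
\end{theorem}

Part (c) shows that passing to generic instances does not restore decidability. The method of~\cite{CCH25} begins with a list of probe moments whose generic fibers are finite. No algorithm can determine whether such a list exists.

For the quantitative statement, let $\BB(m)$ be the largest number of cells visited by a halting $m$-state Turing machine started on an all-zero, one-way binary tape. This busy beaver function eventually exceeds every computable function~\cite{Rad62}.

\begin{theorem}\label{thm:busy}
Let $m\ge2$ and $d\ge32m+2$.
\begin{enumerate}
\item[(a)] The family of all nearest-neighbor chains of local dimension $d$ has horizon at least $\BB(m)$.
\item[(b)] It has a two-parameter subfamily in which every member is identifiable and the following holds for some $c,\eps_0>0$. For every $L$ and $\eps\le\eps_0$, an algorithm on $\Lambda_L$ that estimates every $\lambda\in[-1,1]^2$ to error $\eps$ with probability $2/3$ has worst-case total cost at least
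\[
\frac cL\,\eps^{-\BB(m)/2}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:general} applies to this subfamily, so it is learnable at polynomial cost. Fixing $L$ and letting $\eps\to0$ shows that the exponent must be at least $\BB(m)/2$.

\paragraph{Idea of the construction.} We hide a sign on one cycle of transitions between basis states, and the cycle closes only if a Turing machine halts. A single machine is not enough to hide the sign. By translation invariance the machine can run across the probed site, where the observer can overwrite its state and forge a halting computation. We therefore place two machines back to back, with the sign on the bond between them, and make the cycle require both to halt. The probe can interfere with only one of them. The other supplies a gauge transformation that removes the sign without acting on the probed site.

\section{Discussion}

The identifiability problem for a single probe has a short answer for the qubit family~\eqref{eq:family} and no algorithmic answer in general. The ambiguities are also of different kinds. For~\eqref{eq:family} they all come from single-site rotations and inversion. The unitaries that we construct for Theorem~\ref{thm:undecidable} instead depend on entire configurations of a Turing machine.

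Several questions remain. We do not know the optimal worst-case exponent for~\eqref{eq:family}, or the horizon of qutrit chains. Our classification uses queries with several interventions, whereas the algorithm of~\cite{CCH25} uses one channel and one measurement per query. It would be useful to know whether those simpler queries already separate all classes. We have also not removed the factor $1/L$ from Theorem~\ref{thm:busy}(b). Finally, our construction defeats one probe by using two machines, and one can ask which arrangements of several probes have computable horizons.

\appendix
\bigskip
\noindent{\LARGE\bf Appendices}

\paragraph{Roadmap for Appendices.} Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:prelim} collects standard tools. Appendix~\ref{app:general} proves Theorem~\ref{thm:general}, and Appendix~\ref{app:qubits} proves Theorem~\ref{thm:qubits}. Appendix~\ref{app:machine} builds the two-machine chain and proves Theorems~\ref{thm:undecidable} and~\ref{thm:busy}(a). Appendix~\ref{app:exponent} proves Theorem~\ref{thm:busy}(b).

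\section{Related Work}\label{app:related}

Structured spin chains can be identified through one accessible spin~\cite{BMN09,DPK09}, and identifiability of particular models has been tested with Gr\"obner bases and similarity transformations~\cite{SC17,WDS20}. For systems of finite total dimension, Burgarth and Yuasa~\cite{BY12} and Owari et al.~\cite{OMTK13} characterize equivalence under restricted access. Those characterizations do not say which members of a lattice family are equivalent.

The closest result to Theorem~\ref{thm:qubits} is that of~\cite{CCH25}, which treats generic parameters for $D\le3$ by a computer calculation. Gong et al.~\cite{GMC26} extend the smoothed approach to experiments that measure all sites with limited control. Liu et al.~\cite{LXG26} learn inhomogeneous Hamiltonians at the Heisenberg limit with one measured qubit, assuming fast control of the unmeasured ones. The site-dependent rotation in our normal form is the familiar one that removes a Dzyaloshinskii--Moriya term~\cite{Kap83,SEA92}. Our contribution is the converse, namely that site-dependent rotations and inversion account for every ambiguity, together with the exact horizon.

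Undecidability is known for spectral gaps~\cite{CPW15,BCLP20}, thermalization~\cite{SM21}, and recognizing ground states of infinite chains~\cite{XSW26}. Those questions concern zero temperature or infinite time. The result closest in form to Theorem~\ref{thm:busy}(a) is due to Shiraishi~\cite{Shi26}. He shows that frustration-freeness is determined at a finite system size depending on $d$, and uses Wang tilings to prove that this size has busy beaver growth. Our setting has the additional difficulty that the observer can intervene in the computation.

Encoding Turing machines in translation-invariant chains is standard~\cite{GI09}. The observation that deterministic rewriting rules can be made symmetric without creating false halting computations is Post's~\cite{Pos47}. The use of Hilbert's basis theorem to obtain finitely many sufficient experiments is classical in control theory~\cite{Son79}.

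\section{Preliminaries}\label{app:prelim}

We write $\tau$ for the normalized trace, $\|O\|_2^2=\tau(O^\dagger O)$, and $\|O\|$ for the operator norm.

\begin{fact}[High-temperature expansion; see~\cite{Par82,HKT24}]\label{fact:cluster}
Fix a family and a finite set of sites. There are $\beta_c,C>0$ such that, for every operator $O$ on those sites, every $\lambda\in[-1,1]^N$, and every $\Lambda_L$ containing them, $\tr(O\rho_\beta)$ is analytic and bounded by $C\|O\|$ on $|\beta|<\beta_c$. Its coefficient of $\beta^k$ is a sum over clusters of $k$ Hamiltonian terms connected to those sites.
\end{fact}

\begin{fact}[{\L}ojasiewicz inequality; {\cite[Corollary 2.6.7]{BCR98}}]\label{fact:loj}
Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $|g|^p\le C|f|$ for some $p,C>0$.
\end{fact}

\begin{lemma}\label{lem:gauge}
Suppose that a unitary $G$ on $\Lambda_L$ does not act on site $0$, and $\|GH'G^\dagger-H\|\le\eta$. Then the outputs of any algorithm of total cost at most $\mathcal T$, run on $H$ and on $H'$, are within total variation distance $\eta\mathcal T$. In particular, $\eta=0$ implies $H\sim_LH'$.
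\end{lemma}

\begin{proof}
Since $G$ commutes with the instruments, we may take $G=\id$. Let $\rho,\rho'$ be the two Gibbs states. Pinsker's inequality gives
\[
\|\rho-\rho'\|_1^2\le D(\rho\|\rho')+D(\rho'\|\rho)=\beta\tr\big((\rho-\rho')(H'-H)\big)\le\beta\eta\|\rho-\rho'\|_1 .
\]
Also $\|e^{-\ii Ht}-e^{-\ii H't}\|\le\eta t$. The outcome distributions of one query are therefore within $\eta(\beta+t)$. Coupling the two runs until their outcomes first differ proves the claim.
\end{proof}

\section{A General Worst-Case Guarantee}\label{app:general}

By Fact~\ref{fact:cluster}, each probe moment is a polynomial in $\lambda$, and it is independent of $L$ beyond a computable radius.

\begin{lemma}\label{lem:moments}
If $H\sim_LH'$, then every probe expression has the same thermal expectation for both Hamiltonians on $\Lambda_L$. For $\lambda\in[-1,1]^N$ and all large $L$, any fixed probe moment can be estimated to error $\eta$, with probability $1-\delta$, from $\mathrm{poly}(1/\eta)\log(2/\delta)$ queries with $\beta,t\le1$.
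\end{lemma}

\begin{proof}
For $A$ on site $0$, polarization gives
\[
A\rho=\frac14\sum_{k=0}^3\ii^k(A+\ii^k\id)\,\rho\,(A+\ii^k\id)^\dagger .
\]
Each map on the right is proportional to a branch of an instrument. Hence, for $0\le t_1\le\dots\le t_p$, the correlation function $\tr(A_p(t_p)\cdots A_1(t_1)\rho_\beta)$ is a fixed linear combination of outcome probabilities. Its derivatives at $t=0$ are the expectations of the monomials $(\partial^{j_p}A_p)\cdots(\partial^{j_1}A_1)$. This proves the first claim.

Time derivatives of any fixed order are bounded uniformly in $L,\beta,t,\lambda$, because the norms $\|\partial^jA\|$ are. Forward differences in the gaps $t_i-t_{i-1}$, with $t_0=0$ and step $u$, therefore approximate these expectations with bias $O(u)$. They amplify sampling error by a fixed power of $1/u$. By Fact~\ref{fact:cluster}, the same holds for a subsequent forward difference in $\beta$. Take both steps and the sampling error to be suitable powers of $\eta$, and apply Hoeffding's inequality.
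\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\phi$ range over the real and imaginary parts of all probe moments. By Hilbert's basis theorem, finitely many of the polynomials $\phi(\lambda)-\phi(\lambda')$ generate the same ideal of $\R[\lambda,\lambda']$ as all of them. Collect the corresponding moments in a polynomial map $\Phi$. Then
\[
H_\lambda\sim H_{\lambda'}\quad\Longleftrightarrow\quad\Phi(\lambda)=\Phi(\lambda').
\]
Let $L_0$ be a radius at which all components of $\Phi$ have their bulk values. By Lemma~\ref{lem:moments}, the horizon is at most $L_0$.

Let $\mathcal E$ be the set of equivalent pairs in $[-1,1]^{2N}$. On this cube, Fact~\ref{fact:loj} gives
\[
\operatorname{dist}\big((\lambda,\lambda'),\mathcal E\big)^p\le C\|\Phi(\lambda)-\Phi(\lambda')\|.
\]
Estimate $\Phi(\lambda)$ to error $\eta$. Return the point $\hat\lambda$ of an $\eta$-net of $[-1,1]^N$ whose image is closest to the estimate. Since $\Phi$ is Lipschitz on the cube, $\|\Phi(\hat\lambda)-\Phi(\lambda)\|=O(\eta)$. It suffices to take $\eta$ to be a small multiple of $\eps^p$.
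\end{proof}

\section{Classifying Nearest-Neighbor Qubit Hamiltonians}\label{app:qubits}

\subsection{Normal Form and Sufficiency}

Call $n(v)=\sum_iv_i$ the \emph{layer} of $v$. Suppose that $\operatorname{rank}J\ge2$, and use $U^{n(v)}\sigma_v$ as the new Pauli vector at $v$. This change of basis is trivial at the probe. It brings~\eqref{eq:family} to the \emph{normal form}
\begin{equation}\label{eq:normal}
\sum_vh_{n(v)}\cdot\sigma_v+\sum_{v,i}\sigma_v^\top P_{n(v)}\,\sigma_{v+e_i}.
\end{equation}
On $\Lambda_L$, the only couplings that occur are $P_{-L},\dots,P_{L-1}$. Note that $P_0^2=JJ^\top$ and $P_{-1}^2=J^\top J$. All the $P_n$ have the same spectrum and are semidefinite of the same sign. Given this sign, each is determined by its square.

\begin{lemma}\label{lem:sufficient}
In Theorem~\ref{thm:qubits}, (iii) implies (iv).
\end{lemma}

\begin{proof}
Inversion transposes $J'$, so assume $J'\in\mathcal C(h,J)$. If the rank is at least two, then $J'=P\,UR$ with $R\in\mathcal K$. Since $U$ normalizes $\mathcal K$, we have $(UR)^n\in U^n\mathcal K$ for all $n$. The two normal forms therefore coincide.

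The remaining nontrivial case is $J=ab^\top=-J'$ with $h$ orthogonal to $a$ and $b$. Choose an axis that contains $h$ and is orthogonal to $a$ and $b$. Rotate the spins in odd layers by $\pi$ about it.
\end{proof}

\subsection{Reading the First Shell}

For the converse we say that a quantity is \emph{known} if it must agree for $H$ and $H'$. We will use $\tau(O)$ and $\tau(OH)$ for certain probe expressions $O$. Both are known, since $H$ is traceless and so
\[
\tr(O\rho_\beta)=\tau(O)-\beta\,\tau(OH)+O(\beta^2).
\]
We only apply $\partial$ to operators supported in $\Lambda_2$, and we only use $\tau(OH)$ for $O$ supported in $\Lambda_1$. All these quantities have their bulk values on $\Lambda_3$. The argument therefore works under either (i) or (ii).

The terms of $H$ that touch the probe sum to
\[
\frac14\sum_{a=1}^3\sigma_0^a[\sigma_0^a,H]=\sigma_0\cdot(h+B),
\qquad B=\sum_{i=1}^D\big(J\sigma_{e_i}+J^\top\sigma_{-e_i}\big).
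\]
Taking anticommutators with $\sigma_0^a$ shows that the components of $h+B$ are probe expressions. Their traces give $h'=h$, so the components of $B$ are probe expressions too.

\begin{lemma}\label{lem:first}
After transposing $J'$ if necessary, we have $JJ^\top=J'J'^\top$, $J^\top J=J'^\top J'$, and $\det J=\det J'$. If $\operatorname{rank}J\le1$, then $J'\in\mathcal C(h,J)$.
\end{lemma}

\begin{proof}
For $x\in\R^3$, let $p=|J^\top x|^2$ and $q=|Jx|^2$. Under $\tau$, the operator $x\cdot B$ is a sum of independent symmetric variables, $D$ with values $\pm\sqrt p$ and $D$ with values $\pm\sqrt q$. Its second and fourth cumulants are $D(p+q)$ and $-2D(p^2+q^2)$. Thus $p+q$ and $pq$ are known, and $(p'-p)(p'-q)=0$ as a polynomial in $x$. One factor vanishes identically, which gives the first two equalities. The third follows from $\tau(B_1B_2B_3)=2\ii D\det J$.

If $J=0$, then $J'=0$. If $J=ab^\top\ne0$, the two Gram matrices force $J'=\pm J$. The vector $\tau(BH)=D(J+J^\top)h$ is known, so $J'=-J$ implies $a(b\cdot h)+b(a\cdot h)=0$. Taking the inner product with $h$ shows that one of $a\cdot h$ and $b\cdot h$ vanishes. Then so does the other.
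\end{proof}

\subsection{Reading the Second and Third Shells}

Assume from now on that the rank is at least two. By Lemma~\ref{lem:first}, we have $P'_0=P_0$ and $P'_{-1}=P_{-1}$. Write $J'=PU'$ and $U'=UR$. We must prove that $R\in\mathcal K$.

Put both Hamiltonians in normal form. In both, $B$ becomes the same operator
\[
B=P_0\Sigma_++P_{-1}\Sigma_-,\qquad \Sigma_\pm=\sum_{i=1}^D\sigma_{\pm e_i}.
\]
Any polynomial in the components of $B$ is thus a probe expression with the same value for both. We will repeatedly use the orthogonality of Pauli strings and the identities
\begin{equation}\label{eq:norms}
\big\|[y\cdot\sigma_v,\,x\cdot\sigma_v]\big\|_2^2=4|y\times x|^2,
\qquad
\big\|[\sigma_v^\top P_n\sigma_w,\,x\cdot\sigma_v]\big\|_2^2=4\big(|x|^2\tr P^2-x^\top P_n^2x\big).
\end{equation}

\begin{lemma}\label{lem:fields}
If $h'_1=h_1$ and $h'_{-1}=h_{-1}$, then $Rh_n=h_n=h'_n$ for all $n$.
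\end{lemma}

\begin{proof}
The hypotheses say that $R=U^{-1}U'$ fixes $h_0$ and $h_{-1}$. If these vectors are independent, then $R=\id$. Otherwise $U'h=Uh=\pm h$, and the claim is immediate.
\end{proof}

\begin{lemma}\label{lem:normalcase}
If $P_0=P_{-1}$, then $R\in\mathcal K$ after transposing $J'$ if necessary.
\end{lemma}

\begin{proof}
Here $U$ and $U'$ commute with $P$. Hence $P_n=P'_n=P$ for all $n$, and $R$ commutes with $P$. Let $\Sigma=\Sigma_++\Sigma_-$. Since $B=P\Sigma$ and $P$ has rank at least two, the components of $B$ and their commutators span the components of $\Sigma$. Thus $\tau(\Sigma H)=D(h_1+h_{-1})$ is known.

The two-body part of $\partial(x\cdot\Sigma)$ is the same for $H$ and $H'$. By~\eqref{eq:norms}, the norm of the one-body part gives $|h_1\times x|^2+|h_{-1}\times x|^2$. Since $|h_{\pm1}|=|h|$, it follows that $(h_1\cdot x)^2+(h_{-1}\cdot x)^2$ is known. Together with the sum $h_1+h_{-1}$, this determines $h_1-h_{-1}$ up to sign. Transposing $J'$ preserves $P$ and exchanges $h'_1$ with $h'_{-1}$. We can therefore apply Lemma~\ref{lem:fields}.
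\end{proof}

\begin{lemma}\label{lem:shells}
If $P_0\ne P_{-1}$, then $R$ fixes every $h_n$, commutes with $P_{-2},P_{-1},P_0$, and satisfies
\begin{equation}\label{eq:third}
P_0\big(P_1^2-RP_1^2R^{-1}\big)P_0=0.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Separating the two sides.} The operators $\ii\,x\cdot B$ generate a subalgebra of the copy of $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$ spanned by the components of $\ii\Sigma_+$ and $\ii\Sigma_-$. It projects onto both summands because the rank is at least two. By Goursat's lemma, it is either the whole sum or the graph of an automorphism $O\in\SO(3)$. The second case gives $P_{-1}=OP_0$, hence $P_{-1}^2=P_0^2$, which is excluded. So the components of $\Sigma_+$ and of $\Sigma_-$ are polynomials in those of $B$. Now $\tau(\Sigma_\pm H)=Dh_{\pm1}$ is known, and Lemma~\ref{lem:fields} applies.

\emph{Second shell.} Each site $e_i$ has $D$ bonds with coupling $P_0$ and $D$ bonds with coupling $P_1$. No bond joins two of these sites. By~\eqref{eq:norms},
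\[
\|\partial(x\cdot\Sigma_+)\|_2^2=4D|h_1\times x|^2+4D^2\big(2|x|^2\tr P^2-x^\top P_0^2x-x^\top P_1^2x\big).
\]
Thus $P'_1=P_1$. The same calculation with $\Sigma_-$ gives $P'_{-2}=P_{-2}$. For $n=-2,-1,0$ we conclude that $RP_nR^{-1}=U^{-1}P'_{n+1}U=P_n$.

\emph{Third shell.} The part of $\partial(x\cdot\Sigma_+)$ that reaches layer $2$ is $\sum_{i,j}\sigma_{e_i}^\top Y\sigma_{e_i+e_j}$, where $Yy=2x\times P_1y$. In particular,
\[
Y^\top Y=4P_1\big(|x|^2\id-xx^\top\big)P_1.
\]
Apply $\partial$ once more. The terms that do not reach layer $3$ are the same for $H$ and $H'$. Those that do are supported on the $D^3$ distinct triples $\{e_i,\,e_i+e_j,\,e_i+e_j+e_k\}$. Applying~\eqref{eq:norms} to each row of $Y$, their total squared norm is
\[
4D^3\big(\tr(Y^\top Y)\tr P^2-\tr(Y^\top YP_2^2)\big).
\]
This number is therefore known. The matrices $|x|^2\id-xx^\top$ span the symmetric $3\times3$ matrices, so $P_1(P_2^2-P_2'^2)P_1=0$. Substitute $P_2=UP_1U^{-1}$ and $P'_2=URP_1R^{-1}U^{-1}$, and conjugate by $U^{-1}$, to obtain~\eqref{eq:third}.
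\end{proof}

The next lemma shows that further shells add nothing.

\begin{lemma}\label{lem:closure}
In the situation of Lemma~\ref{lem:shells}, $R$ commutes with every $P_n$.
\end{lemma}

\begin{proof}
Assume $R\ne\id$, and let $u$ be a unit vector on its axis. If its angle is not $\pi$, a symmetric matrix commuting with $R$ has the form $\alpha\id+\alpha'uu^\top$. Such a matrix is determined by its spectrum, which contradicts $P_0\ne P_{-1}$. So $R$ is a half-turn. It commutes with a symmetric matrix exactly when $u$ is an eigenvector of that matrix.

Put $u_k=U^ku$. We know that $u_0,u_1,u_2$ are eigenvectors of $P$, and we must show that every $u_k$ is one. Note that $P$ is not scalar and that $u_k\cdot u_{k+1}$ does not depend on $k$.

Suppose first that $u_0\cdot u_1\ne0$. Then $u_0,u_1,u_2$ lie in one eigenspace, of dimension at most two. Either $u_1=\pm u_0$, or that eigenspace equals $\operatorname{span}(u_0,u_1)=\operatorname{span}(u_1,u_2)$ and is invariant under $U$. In both cases it contains every $u_k$.

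Now suppose that $u_0\cdot u_1=0$. If $u_2=\pm u_0$, the lines $\R u_k$ have period two and we are done. If $u_2\perp u_0$, then $u_2=\pm u_0\times u_1$, so $u_3=\pm u_0$. The lines have period three and we are done again.

Otherwise $u_0$ and $u_2$ are neither parallel nor orthogonal, so they span an eigenspace, namely $u_1^\perp$. Then $P=\alpha\id+\alpha'u_1u_1^\top$, with $\alpha'\ne0$ since $P$ is not scalar and $\alpha\ne0$ since its rank is at least two. As $P$ is semidefinite, $P_1^2=\alpha^2\id+\alpha''u_2u_2^\top$ with $\alpha''\ne0$. Both $u_2$ and $Ru_2$ lie in $u_1^\perp$, where $P_0$ acts as $\alpha$. Equation~\eqref{eq:third} therefore gives $Ru_2=\pm u_2$. This makes $u_2$ parallel or orthogonal to $u_0$, a contradiction.
\end{proof}

\subsection{Proof of the Classification}

\begin{proof}[Proof of Theorem~\ref{thm:qubits}]
Lemmas~\ref{lem:first}--\ref{lem:closure} show that each of (i) and (ii) implies (iii). Lemma~\ref{lem:sufficient} gives (iv), which implies (i) and (ii) by Lemmas~\ref{lem:gauge} and~\ref{lem:moments}. In particular, the horizon is at most $3$.

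For the pair~\eqref{eq:pair} we have $P=\operatorname{diag}(5,1,5)$ and $R=\operatorname{diag}(1,-1,-1)$. With $u_k=U^ke_1$, we find
\[
u_1=e_2,\qquad u_2=\tfrac15(3e_1+4e_3),\qquad P_n=5\cdot\id-4u_{n+1}u_{n+1}^\top .
\]
Since $u_{\pm1}\perp u_0$, the half-turn $R$ commutes with $P_{-2},P_{-1},P_0$. Hence $P'_n=P_n$ for $-2\le n\le1$, and the normal forms agree on $\Lambda_1$ and $\Lambda_2$. However, $R$ does not commute with $P_1$, so $J'\notin\mathcal C(0,J)$. Also $J'^\top J'=P_{-1}^2\ne JJ^\top$, so $J'^\top\notin\mathcal C(0,J)$. The pair is inequivalent, and the horizon is exactly $3$.
\end{proof}

\section{Hiding a Sign Between Two Turing Machines}\label{app:machine}

\subsection{Setup}

Let $M$ be a deterministic Turing machine with $m$ states, including distinct start and halting states. It runs on a one-way binary tape, initially all zero, and moves its head at every step. If it tries to leave the tape, it is stuck and does not halt. If it halts, let $T$ be its running time and $S\ge2$ the number of cells it visits.

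\paragraph{Letters.} A \emph{right letter} is a blank $\square$ or a \emph{cell}. A cell holds a bit. It may also carry an opening bracket, a closing bracket, and a head, in any combination. A head is either a non-halting state with a \emph{color} $c\in\{0,1\}$, or the halting state with no color. This gives $16m+1$ right letters. The \emph{left letters} are a disjoint copy, used for mirror images. These $32m+2$ letters label the basis of one spin. For larger $d$, add letters that occur in no rule.

\paragraph{Blocks.} A \emph{right block} is a word of cells with exactly one head, an opening bracket on its first letter only, and a closing bracket on its last letter only. It describes a configuration of $M$ on the visited part of the tape. Let $r_c$ be the one-letter block for the initial configuration with color $c$. Left blocks are mirror images of right blocks, and $\ell_c$ is the mirror image of $r_c$.

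\paragraph{Rules.} A rule replaces one pair of adjacent letters by another. There are three types.
\begin{enumerate}
\item \emph{Interior step.} The pair consists of two cells, the first without a closing bracket and the second without an opening bracket. Exactly one has a head, and $M$ sends this head to the other. The rule performs that step of $M$ and leaves the brackets in place.
\item \emph{Growth step.} The first letter has a closing bracket and a head that $M$ sends to the right, and the second letter is $\square$. The rule turns the blank into a cell with bit $0$, transfers the closing bracket to it, and performs the step.
\item \emph{Link.} $\ell_0r_0\to\ell_1r_1$.
\end{enumerate}
In the first two types the head keeps its color, except that it loses it on halting. These two types and their mirror images are the \emph{machine rules}. A \emph{move} applies a rule forward or backward on some bond. Every move changes both letters.

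\paragraph{The Hamiltonian.} Let $W$ be the adjacency matrix of machine moves on basis states. Let $X$ be the sum of $\ket{\ell_1r_1}\bra{\ell_0r_0}$ over all bonds, and let $\Delta$ count the letters that are not blanks. Define
\begin{equation}\label{eq:machineH}
H(a,\gamma,z)=a\Delta+\gamma W+zX+\bar zX^\dagger,\qquad a,\gamma\in\R,\quad z\in\mathbb C .
\end{equation}
This is a family of translation-invariant nearest-neighbor chains.

\subsection{Structure of the Moves}

Let $\Gamma$ be the undirected graph on right blocks in which each block is joined to its successor under $M$, if it has one. Let $\Gamma_j$ be the subgraph induced by blocks of length at most $j$. The graph $\Gamma$ has bounded degree, and lengths change by at most one along an edge.

\begin{lemma}\label{lem:post}
The blocks $r_0$ and $r_1$ are connected in $\Gamma$ if and only if $M$ halts. In that case their component contains a unique halted block $f$, of length $S$. Every path from $r_0$ to $r_1$ passes through $f$ and has at least $2T$ edges.
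\end{lemma}

\begin{proof}
Each block has at most one successor, and halted blocks have none. If a component contains a halted block $f$, it follows by induction along paths that all its blocks run to $f$. Thus $f$ is unique, and the number of steps remaining changes by one along each edge. A path can change color only at a halted block. Finally, both $r_0$ and $r_1$ run to the same halted block in $T$ steps if $M$ halts, and to none otherwise.
\end{proof}

A Gibbs state gives weight to every word, including malformed ones. We must therefore show that a block behaves correctly in any surroundings. The \emph{territory} of a right block in a word is the interval occupied by the block and the maximal run of right blanks after it. Territories of left blocks are defined by reflection. Distinct territories are disjoint.

\begin{lemma}\label{lem:sealed}
Let a right block begin at site $i+1$ and have territory $I$. The moves that involve a site of $I$ are:
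\begin{itemize}
\item machine moves inside $I$, which realize exactly the edges of $\Gamma_{|I|}$ at this block;
\item possibly a link move on the bond $(i,i+1)$, which exchanges $r_0$ and $r_1$.
\end{itemize}
The mirror statement holds for left blocks. Every move preserves the set of territories.
\end{lemma}

\begin{proof}
The first letter of $I$ is a right letter with an opening bracket. Only the link has such a letter in second position. The last letter of $I$ is a right blank or has a closing bracket. Such a letter occurs in first position only in the input of a growth step. That step needs a right blank in second position, and the letter after $I$ is not one. Hence no move crosses the right end of $I$.

A move inside $I$ involves its unique head. By inspection of the rules, it replaces the block by a successor or predecessor that fits in $I$, and all of these occur. The letter after $I$ cannot become a right blank, since that requires a reversed growth step across the right end of $I$. So no move destroys or changes a territory. As moves are reversible, none creates one.
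\end{proof}

\subsection{Removing and Detecting the Sign}

\begin{lemma}\label{lem:hidden}
On $\Lambda_L$, a unitary that does not act on site $0$ conjugates $H(a,\gamma,z)$ to $H(a,-\gamma,z)$. If $M$ does not halt, or if it halts and $L<S$, then for each $\theta$ another such unitary conjugates $H(a,\gamma,z)$ to $H(a,\gamma,e^{\ii\theta}z)$.
\end{lemma}

\begin{proof}
For the first claim, multiply each basis state by $-1$ for every head on an odd site. A machine move shifts one head by one site, and a link move shifts none.

For the second claim, let $\mathcal A$ be the component of $r_1$ in $\Gamma_L$. By Lemma~\ref{lem:post}, $r_0\notin\mathcal A$. Let $\nu$ be the diagonal operator that counts
\begin{itemize}
\item right blocks contained in $[1,L]$ that belong to $\mathcal A$, and
\item left blocks contained in $[-L,-1]$ whose mirror images belong to $\mathcal A$.
\end{itemize}
This operator does not act on site $0$. By Lemma~\ref{lem:sealed}, machine moves preserve $\nu$. Consider a forward link move on $(i,i+1)$. If $i\ge0$, only its right block can be counted. If $i<0$, only its left block can be counted. In either case $\nu$ increases by exactly one. Conjugation by $e^{\ii\theta\nu}$ thus fixes $\Delta$ and $W$ and multiplies $X$ by $e^{\ii\theta}$.
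\end{proof}

\begin{lemma}\label{lem:visible}
If $M$ halts, the probe moments of $H(a,\gamma,z)$ determine $a$, $\gamma^2$, $|z|^2$, and $\gamma^{4T}\operatorname{Re}z$.
\end{lemma}

\begin{proof}
Let $p_s$ project site $0$ onto the letter $s$. For $s\ne s'$, the operator $p_{s'}Hp_s=-\ii\,p_{s'}\partial p_s$ is a probe expression. So is $V=\sum_{s\ne s'}p_{s'}Hp_s$, the part of $H$ made of moves that change site $0$. We have $\|p_{r_1}Hp_{r_0}\|_2^2=|z|^2/d^2$, and $\tau(V^2)=c_1\gamma^2+c_2|z|^2$ with constants $c_1,c_2>0$. The coefficient of $\beta$ in $\tr(p_\square\rho_\beta)$ is $a(d-2)/d^2$. This gives the first three quantities.

Next consider closed walks of moves. By the parity used in Lemma~\ref{lem:hidden}, each has an even number of machine moves. Call a closed walk \emph{unbalanced} if it has different numbers of forward and backward link moves. Then these numbers differ on some particular bond, so two cyclically consecutive link moves on that bond have the same direction. (A sole link move counts as consecutive to itself.) Between them, both adjacent blocks must travel from one initial block to the other by machine moves. By Lemmas~\ref{lem:post} and~\ref{lem:sealed}, this takes at least $4T$ moves.

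An unbalanced walk thus has at least $4T+1$ moves, and in the case of equality exactly one is a link move. Equality is attained for large $L$ by
\begin{equation}\label{eq:cycle}
\ell_0r_0\ \xrightarrow{\ \text{link}\ }\ \ell_1r_1\ \xrightarrow{\ 2T\text{ moves}\ }\ \ell_1r_0\ \xrightarrow{\ 2T\text{ moves}\ }\ \ell_0r_0,
\end{equation}
padded with blanks and placed so that the link move changes site $0$.

Now expand the numerator and denominator of $\tr(V\rho_\beta)=\tau(Ve^{-\beta H})/\tau(e^{-\beta H})$ in closed walks. At order $\beta^k$, the denominator involves walks with at most $k$ moves, and the numerator walks with at most $k+1$. Balanced walks contribute polynomials in $a,\gamma^2,|z|^2$. Through order $\beta^{4T}$, unbalanced walks appear only in the top coefficient of the numerator. Each contributes a positive multiple of $\gamma^{4T}z$ or $\gamma^{4T}\bar z$, and reversal pairs the two kinds. The coefficient of $\beta^{4T}$ in $\tr(V\rho_\beta)$ is therefore
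\[
F(a,\gamma^2,|z|^2)+c\,\gamma^{4T}\operatorname{Re}z
\]
for a polynomial $F$ and a constant $c>0$.
\end{proof}

\subsection{Proof of Undecidability}

\begin{proof}[Proof of Theorems~\ref{thm:undecidable}(a), \ref{thm:undecidable}(c), and~\ref{thm:busy}(a)]
Let $H=H(0,1,1)$, so that $-H=H(0,-1,-1)$. If $M$ does not halt, Lemma~\ref{lem:hidden} gives $H\sim-H$. If it halts, Lemma~\ref{lem:visible} gives $H\not\sim-H$. The local terms are computable from $M$, so the problem in Theorem~\ref{thm:undecidable}(a) is undecidable.

For (c), take the family $H(0,\gamma,z)$. If $M$ does not halt, each class with $z\ne0$ contains a circle. If it halts, each class with $\gamma\ne0$ has at most four members.

Finally, choose a halting machine with $S=\BB(m)$. Then $H\sim_L-H$ for all $L<S$, although $H\not\sim-H$. The horizon is thus at least $\BB(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undecidable}(b)]
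Encode the letter $s\in\{1,\dots,d\}$ by the binary word $00\,1^s\,0\,1^{d+1-s}$, of length $b=d+4$. Each codeword ends in $1$ and contains $00$ only at its start. Two distinct occurrences of codewords in a binary string are therefore disjoint. Encode the two-site term of $H(0,1,1)$ as an operator on $2b$ qubits, zero outside the span of pairs of codewords. Let $H$ be the sum of all its translates by single qubits.

A move replaces two adjacent codewords and neither creates nor destroys any other occurrence. Lemma~\ref{lem:sealed} therefore holds for blocks made of consecutive codewords, at any offset.

Suppose that $M$ does not halt. Define $\nu$ as before, using encoded blocks contained in $[1,L]$ or $[-L,-1]$. For the parity unitary, assign $-1$ to each codeword with a head whose first qubit $p$ has $\lceil p/b\rceil$ odd. A codeword covering qubit $0$ has $\lceil p/b\rceil=0$, so neither operator acts on that qubit. A machine move shifts a head by $b$ qubits. The proof of Lemma~\ref{lem:hidden} now gives $H\sim-H$.

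Suppose that $M$ halts. Let $V$ be the part of $H$ that flips qubit $0$, and translate the encoded cycle~\eqref{eq:cycle} so that its link move flips this qubit. The count of closed walks in Lemma~\ref{lem:visible} applies unchanged. The coefficient of $\beta^{4T}$ in $\tr(V\rho_\beta)$ is $F+c$ for $H$ and $F-c$ for $-H$, with $c>0$. Hence $H\not\sim-H$.
\end{proof}

\section{Lower Bound on the Learning Exponent}\label{app:exponent}

Fix a halting machine and consider the two-parameter family $H(a,\gamma,\gamma)$. By Lemma~\ref{lem:visible}, the probe moments determine $a$ and $\gamma^{4T+1}$, so every member is identifiable.

\paragraph{Proof sketch.} When $a=1$ and $\gamma$ is small, the energy of a block is close to its length. A block must grow to length $S$ to change color by machine moves, so this process is suppressed by a high power of $\gamma$. We turn this into an approximate version of Lemma~\ref{lem:hidden}. The error is bounded in operator norm, so it controls adaptive queries at all times and temperatures.

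\subsection{A Tunneling Estimate}

On $\ell^2(\Gamma_j)$, let $\mathsf N$ multiply each block by its length, let $\mathsf A$ be the adjacency matrix, and put $K_j=\mathsf N+\gamma\mathsf A$. Implicit constants below depend on $M$ but not on $j$.

\begin{lemma}\label{lem:tunnel}
There is $\gamma_0>0$ such that, for every $j$ and $0<\gamma\le\gamma_0$, some Hermitian unitary $G_j$ satisfies
\[
\|G_jK_jG_j-K_j\|=O(\gamma^{S/2}),
\qquad
\gamma\,\big\|G_j\ket{r_c}-(-1)^c\ket{r_c}\big\|=O(\gamma^{S/2})\quad(c=0,1).
\]
\end{lemma}

\begin{proof}
Let $f$ be the halted block of Lemma~\ref{lem:post}. Obtain $\mathsf A'$ from $\mathsf A$ by deleting the edges at $f$, if $f\in\Gamma_j$. Put $K'=\mathsf N+\gamma\mathsf A'$ and $E=K_j-K'$. Let $\chi$ be the diagonal operator equal to $-1$ on blocks of color $1$ that are connected to $f$ in $\Gamma$, and to $+1$ on all other blocks. It commutes with $K'$.

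Let $s=\lfloor S/2\rfloor$, and let $Q$ be the spectral projection of $K'$ onto energies below $s+\frac12$. Define
\[
G_j=\chi Q+\id-Q .
\]
Since $\chi$ commutes with $Q$, this is a Hermitian unitary, and it commutes with $K'$.

Choose $\gamma_0$ so that $\gamma_0\|\mathsf A'\|\le\frac14$ for all $j$. The resolvent expansion gives $Q=\sum_{k\ge0}\gamma^kQ_k$, where
\[
Q_k=\frac1{2\pi\ii}\oint_{|\zeta|=s+1/2}(\zeta-\mathsf N)^{-1}\big(\mathsf A'(\zeta-\mathsf N)^{-1}\big)^k\,d\zeta,
\qquad
\|Q_k\|\le(2s+1)(2\|\mathsf A'\|)^k .
\]
The entries of $Q_k$ are sums over walks of $k$ steps. A walk through blocks of lengths $n_0,\dots,n_k$ contributes the contour integral of $\prod_i(\zeta-n_i)^{-1}$. This vanishes if all $n_i>s$. It also vanishes if $k\ge1$ and all $n_i\le s$.

A walk from $r_c$ needs at least $s$ steps to exceed length $s$. Hence $Q\ket{r_c}=\ket{r_c}+O(\gamma^s)$, and so $G_j\ket{r_c}=(-1)^c\ket{r_c}+O(\gamma^s)$.

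If $f\notin\Gamma_j$, then $E=0$. Otherwise $Q\ket f=0$, because $\ket f$ is an eigenvector of $K'$ with energy $S$. Each neighbor $y$ of $f$ has length at least $S-1$, so $\|Q\ket y\|=O(\gamma^{S-1-s})$. It follows that $\|EQ\|=O(\gamma^{S-s})$. Since $G_j-\id=(\chi-\id)Q=Q(\chi-\id)$, we get
\[
\|G_jK_jG_j-K_j\|=\|G_jEG_j-E\|\le4\|EQ\|=O(\gamma^{S-s}).
\]
Both $S-s$ and $s+1$ are at least $S/2$, which proves the lemma.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:busy}(b)]
Choose $M$ with $S=\BB(m)$. Call a territory \emph{outward} if it is a right territory contained in $[1,L]$ or a left territory contained in $[-L,-1]$. Group the basis states into sectors according to their set of outward territories. This grouping does not depend on the letter at site $0$. By Lemma~\ref{lem:sealed}, the Hamiltonian preserves each sector.

Within a sector, the block in an outward territory $I$ can be replaced by any block of $\Gamma_{|I|}$, padded with blanks, without changing any territory. The sector is therefore a tensor product of the spaces $\ell^2(\Gamma_{|I|})$ and one further factor, which contains site $0$. By Lemma~\ref{lem:sealed}, $H(1,\gamma,\pm\gamma)$ restricts to the sum of the following terms:
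\begin{itemize}
\item $K_{|I|}$, for each outward territory $I$;
\item $\pm\gamma\big(Z_I\otimes\ket{r_1}\bra{r_0}_I+\text{h.c.}\big)$, for each such $I$, where $Z_I$ acts on the further factor and $\|Z_I\|\le1$;
\item an operator on the further factor that does not depend on the sign.
\end{itemize}
Here we identify left blocks with their mirror images. We have also used that every link move involves exactly one outward territory.

Let $G$ act on each sector as $\bigotimes_IG_{|I|}$. This is a Hermitian unitary that does not act on site $0$. By Lemma~\ref{lem:tunnel}, conjugation by $G$ preserves each term of the first kind and negates each term of the second kind, up to an error $O(\gamma^{S/2})$ per term. There are at most $2L$ outward territories, so
\[
\|G\,H(1,\gamma,-\gamma)\,G-H(1,\gamma,\gamma)\|=O(L\gamma^{S/2}).
\]
The parity unitary of Lemma~\ref{lem:hidden} conjugates $H(1,-\gamma,-\gamma)$ to $H(1,\gamma,-\gamma)$. By Lemma~\ref{lem:gauge}, the outputs of an algorithm of cost $\mathcal T$ at the parameters $(1,\gamma)$ and $(1,-\gamma)$ are within total variation distance $O(\mathcal TL\gamma^{S/2})$.

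Take $\gamma=2\eps$. An algorithm that achieves error $\eps$ with probability $2/3$ makes this distance at least $1/3$. Therefore $\mathcal T=\Omega(\eps^{-S/2}/L)$.
\end{proof}

\begin{thebibliography}{OMTK13}
\small
\bibitem[BCLP20]{BCLP20} J.~Bausch, T.~S. Cubitt, A.~Lucia, and D.~P\'erez-Garc\'ia. Undecidability of the spectral gap in one dimension. \emph{Phys. Rev. X} 10, 031038, 2020.
\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[BMN09]{BMN09} D.~Burgarth, K.~Maruyama, and F.~Nori. Coupling strength estimation for spin chains despite restricted access. \emph{Phys. Rev. A} 79, 020305, 2009.
\bibitem[BY12]{BY12} D.~Burgarth and K.~Yuasa. Quantum system identification. \emph{Phys. Rev. Lett.} 108, 080502, 2012.
\bibitem[CCH25]{CCH25} S.~Chen, J.~Cotler, and H.-Y. Huang. Quantum probe tomography. arXiv:2510.08499, 2025.
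\bibitem[CPW15]{CPW15} T.~S. Cubitt, D.~P\'erez-Garc\'ia, and M.~M. Wolf. Undecidability of the spectral gap. \emph{Nature} 528, 207, 2015.
\bibitem[DPK09]{DPK09} C.~Di Franco, M.~Paternostro, and M.~S. Kim. Hamiltonian tomography in an access-limited setting without state initialization. \emph{Phys. Rev. Lett.} 102, 187203, 2009.
\bibitem[GI09]{GI09} D.~Gottesman and S.~Irani. The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. In \emph{FOCS}, 2009.
\bibitem[GMC+26]{GMC26} W.~Gong, M.~Ma, S.~Chen, J.~Cotler, and H.-Y. Huang. Out-of-control Hamiltonian learning. arXiv:2610.06709, 2026.
\bibitem[HKT24]{HKT24} J.~Haah, R.~Kothari, and E.~Tang. Learning quantum Hamiltonians from high-temperature Gibbs states and real-time evolutions. \emph{Nature Physics} 20, 1027, 2024.
\bibitem[Kap83]{Kap83} T.~A. Kaplan. Single-band Hubbard model with spin-orbit coupling. \emph{Z. Phys. B} 49, 313, 1983.
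\bibitem[LXG+26]{LXG26} S.~Liu, Z.~Xu, A.~V. Gorshkov, X.~Wu, Y.-X. Wang, and Z.-Y. Wei. Learning many-body Hamiltonians using a local probe. arXiv:2610.02157, 2026.
\bibitem[OMTK13]{OMTK13} M.~Owari, K.~Maruyama, T.~Takui, and G.~Kato. Probing untouchable environment as a resource for quantum computing. arXiv:1301.2152, 2013.
\bibitem[Par82]{Par82} Y.~M. Park. The cluster expansion for classical and quantum lattice systems. \emph{J. Stat. Phys.} 27, 553, 1982.
\bibitem[Pos47]{Pos47} E.~L. Post. Recursive unsolvability of a problem of Thue. \emph{J. Symbolic Logic} 12, 1, 1947.
\bibitem[Rad62]{Rad62} T.~Rad\'o. On non-computable functions. \emph{Bell System Tech. J.} 41, 877, 1962.
\bibitem[SC17]{SC17} A.~Sone and P.~Cappellaro. Hamiltonian identifiability assisted by a single-probe measurement. \emph{Phys. Rev. A} 95, 022335, 2017.
\bibitem[SEA92]{SEA92} L.~Shekhtman, O.~Entin-Wohlman, and A.~Aharony. Moriya's anisotropic superexchange interaction, frustration, and Dzyaloshinsky's weak ferromagnetism. \emph{Phys. Rev. Lett.} 69, 836, 1992.
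\bibitem[Shi26]{Shi26} N.~Shiraishi. Frustration-freeness is decidable but unprovable. arXiv:2611.07337, 2026.
\bibitem[SM21]{SM21} N.~Shiraishi and K.~Matsumoto. Undecidability in quantum thermalization. \emph{Nature Communications} 12, 5084, 2021.
\bibitem[Son79]{Son79} E.~D. Sontag. On the observability of polynomial systems, I: Finite-time problems. \emph{SIAM J. Control Optim.} 17, 139, 1979.
\bibitem[WDS+18]{WDS20} Y.~Wang, D.~Dong, A.~Sone, I.~R. Petersen, H.~Yonezawa, and P.~Cappellaro. Quantum Hamiltonian identifiability via a similarity transformation approach and beyond. arXiv:1809.02965, 2018.
\bibitem[XSW+26]{XSW26} X.~Xu, M.~Sch\"otz, J.~Wang, V.~Magron, I.~Klep, O.~Fawzi, and M.-O. Renou. The bulk spectral gap is certifiable from above but uncomputable from below. arXiv:2606.03836, 2026.
\end{thebibliography}

\end{document}
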